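\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathcal B}
\newcommand{\nn}{\mathfrak n}
\newcommand{\ii}{\mathrm i}
\newcommand{\e}{\epsilon}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}}

\title{\bf The Necessity of Depth for Neural Operators\\ in Nonlinear Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Neural operators that imitate Picard's iteration approximate the solution operator of $\partial_tu-\Delta u=F(u)$ to accuracy $\e$ with size polynomial in $1/\e$, but their depth grows as $\e\to0$. We ask whether this depth is needed. For every non-polynomial power nonlinearity, we prove that one hidden layer requires size $\exp(\e^{-\beta})$, whatever the weights and the activation. For $F(u)=\pm|u|^{p-1}u$ with $1<p<3$, no fixed depth allows ReLU neural operators of polynomial size and weights, unless the depth hierarchy of threshold circuits collapses. We also find how smooth $F$ must be for one hidden layer to suffice. In dimension $d$ the critical Gevrey index is $1+2/d$, and above it we prove matching direct and inverse theorems. The lower bounds come from the initial layer, in which the equation converts decaying oscillations into lasting mass.
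\end{abstract}

\section{Introduction}

Neural operators are used as surrogates for the solution operators of partial differential equations (PDEs). For a general smooth operator, their size may have to grow exponentially in a power of the inverse accuracy. This is the curse of parametric complexity. For a given nonlinear PDE, the curse is usually avoided by letting the layers carry out a convergent algorithm, so that the depth increases with the accuracy. The networks used in practice have only a few layers, and one hidden layer is already universal.

Furuya, Taniguchi and Okuda \cite{FTO} asked which architectures suit nonlinear parabolic equations. They proposed to identify the layers with the steps of Picard's iteration, and showed that depth $O(\log^2\e^{-1})$ is sufficient. The present paper studies the converse question: is depth a requirement of the equation, or only of this method of proof? The answer depends on the smoothness of the nonlinearity.

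\subsection{Related works}

The approach of \cite{FTO} has been extended to systems \cite{FOW}, to generalization bounds \cite{TS}, and to gradient nonlinearities with explicit discretization \cite{Sch}. All these constructions have growing depth. The exponential lower bounds of \cite{LS} concern worst-case operators in smoothness classes. For PDEs, algebraic lower bounds are known for linear reconstruction \cite{LMHM} and for weights depending continuously on the equation \cite{Sch}. We know of no published exponential lower bound for shallow approximation of the solution operator of a fixed semilinear heat equation.

On the positive side, shallow operator networks are universal \cite{CC}. Regularity in the sense of Barron \cite{Bar} has been derived from holomorphy for linear elliptic problems with summable parameters \cite{CGHL}. McKean's formula \cite{McK} can be read as a shallow representation for special polynomial nonlinearities. Our upper bound needs neither holomorphy of the solution operator nor compactness of the inputs.

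Depth separations in growing dimension were proved for specially designed functions in \cite{ES,Dan,DS}. Derivatives of a ridge function form matrices of rank one. This fact underlies the method of partial derivatives \cite{NW} and the matrix test in \cite{DS}, and we use it too. For larger depths, separation is tied to open problems on threshold circuits \cite{VS}. We also borrow the extraction of a single exponential by averaging over translations from \cite{HKKR}. The transfer from high to low frequencies is familiar from norm inflation \cite{BP}.

\subsection{Our results and contributions}

We use the architecture and the input set of \cite{FTO}, with the periodic Laplacian and the Fourier basis. The equation, the dimension and the final time are fixed.
\begin{itemize}
\item For the model nonlinearities $\pm|u|^{p-1}u$ and $\pm|u|^p$, one hidden layer suffers from the curse exactly when the nonlinearity is not a polynomial (Theorems \ref{th:curse} and \ref{th:gevrey}). This is an unconditional exponential separation from Picard-type networks.
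\item For $\pm|u|^{p-1}u$ with $1<p<3$, the solution operator evaluates all threshold circuits of constant depth. Polynomial complexity at any one depth would therefore collapse their hierarchy (Theorem \ref{th:depth}).
\item One hidden layer has polynomial complexity if $F$ is of Gevrey class $1+2/d$. Conversely, polynomial complexity forces $F$ to belong to every larger Gevrey class, away from its zeros (Theorem \ref{th:gevrey}).
\end{itemize}

\subsection{Notation}
\begin{itemize}
\item We put $\T^d=\R^d/\mathbb Z^d$, $\Omega=[0,T]\times\T^d$ and $s_*=1+2/d$. The closed ball of radius $R$ in $L^\infty(\T^d)$ is $\B$.
\item $S(t)=e^{t\Delta}$ is the heat semigroup, $\bar u(t)$ is the spatial mean of $u$, and $\langle\cdot,\cdot\rangle$ is the integral pairing on $\T^d$ or $\Omega$.
\item A function $f$ belongs to the Gevrey class $G^s$ on an open set if $|f^{(j)}|\le C^{j+1}j!^s$ for all $j$ on each compact subset.
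\item Constants $C$ may change from line to line and may depend on $F,R,T,d$ and other fixed data.
\end{itemize}

\section{Well-posedness for nonlinear parabolic equations}

We consider
\begin{equation}\label{P}\tag{P}
\partial_tu-\Delta u=F(u)\quad\text{in }(0,T)\times\T^d,\qquad u(0)=u_0\in\B,
\end{equation}
in the integral form $u=S(t)u_0+\mathcal D[F(u)]$, where $\mathcal D[f](t)=\int_0^tS(t-\tau)f(\tau)\,d\tau$. The following is assumed throughout. It does not require $T$ to be small.

\begin{assumption}
$F\in C^1(\R)$, and for every $|c|\le R$ the solution $U_c$ of $U'=F(U)$, $U(0)=c$, exists on $[0,T]$.
\end{assumption}

Let $I$ be the compact interval formed by the values of these functions $U_c$.

\begin{proposition}
For $u_0\in\B$, \eqref{P} has a unique bounded solution $u=\Gamma^+(u_0)$, and its values lie in $I$. Two solutions satisfy
\begin{equation}\label{stab}
\|u(t)-v(t)\|_\infty\le\|S(t)(u_0-v_0)\|_\infty+C\int_0^t\|S(\tau)(u_0-v_0)\|_\infty\,d\tau .
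\end{equation}
If $u_0$ has period $1/m$ in each variable and the integer $m$ is large, then
\begin{equation}\label{osc}
\|u(t)-\bar u(t)\|_\infty+\sqrt t\,\|\nabla u(t)\|_\infty\le Ce^{-m^2t}.
\end{equation}
\end{proposition}

\begin{proof}
The first assertions follow from the fixed point argument, comparison and Gronwall's inequality. On functions of mean zero and period $1/m$, the $L^\infty$ operator norm of $S(t)$ is at most $Ce^{-4m^2t}$. Since $|(\partial_t-\Delta)(u-\bar u)|\le C\|u-\bar u\|_\infty$, we get $\|u-\bar u\|_\infty\le Ce^{-2m^2t}$. Smoothing on $[t/2,t]$ bounds the gradient.
\end{proof}

\section{Neural operators and their complexity}

Let $\varphi_1,\dots,\varphi_N$, with $N=(2K+1)^{d+1}$, be the products of sines and cosines of degree at most $K$ in each of $t,x_1,\dots,x_d$. The period in $t$ is $2T$.

\begin{definition}[Neural operator, \cite{FTO}]
A neural operator $\Gamma$ of depth $L\ge2$, rank $N$ and activation $\sigma$ is given by
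\begin{align*}
\hat u^{(1)}&=\sum_{k,k'}C^{(0)}_{k,k'}\langle\varphi_{k'}(0,\cdot),u_0\rangle\varphi_k+\sum_kb^{(0)}_k\varphi_k,\\
\hat u^{(l+1)}&=\sigma(\mathcal A_l\hat u^{(l)})\quad(1\le l<L),\qquad\Gamma(u_0)=\mathcal A_L\hat u^{(L)},
\end{align*}
where $\hat u^{(l)}$ takes values in $\R^{d_l}$ and
\[
\mathcal A_lv=W^{(l)}v+\sum_{k,k'}C^{(l)}_{k,k'}\langle\varphi_{k'},v\rangle\varphi_k+b^{(l)}.
\]
The entries of the matrices and biases are the weights. The number of neurons is $H=\sum_ld_l$, and the size is $HN$.
\end{definition}

Thus $L=2$ means one hidden layer. For lower bounds we ask only that
\begin{equation}\label{acc}
\sup_{u_0\in\B}\|\Gamma^+(u_0)-\Gamma(u_0)\|_{L^1(\Omega)}\le\e .
\end{equation}

\begin{definition}
$\nn(\e)$ is the least size of a neural operator of depth $2$ satisfying \eqref{acc}, with any continuous activation and any real weights. $\nn_L(\e)$ is the least integer that bounds both the size and the absolute values of the weights of a ReLU neural operator of depth $L$ satisfying \eqref{acc}.
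\end{definition}

The benchmark is the construction of \cite{FTO}. Appendix \ref{A} repeats it with a bound on the rank.

\begin{proposition}\label{pr:deep}
Let $1\le r<\infty$. For small $\e$, a ReLU neural operator of depth $O(\log\e^{-1})$, with size and weights at most $\e^{-C}$, approximates $\Gamma^+$ within $\e$ in $L^r(0,T;L^\infty)$, uniformly on $\B$.
\end{proposition}

\section{Quantitative theorems on depth}

\subsection{Main results}

\begin{theorem}\label{th:curse}
Suppose that $F$ is positively homogeneous of degree $p>1$ and is not a polynomial. Then there is $\beta>0$ such that
\[
\nn(\e)\ge\exp(\e^{-\beta})\qquad\text{for all small }\e .
\]
For each $k$, this remains true, with another $\beta$, if \eqref{acc} is required only for data with $\|u_0\|_{C^k}\le1$.
\end{theorem}

For larger depths we need some terminology. A threshold circuit has inputs in $\{\pm1\}$ and gates $\operatorname{sign}(w\cdot y+w_0)$, with integer weights and nonvanishing arguments. Its size is the sum of the absolute values of all weights, and its depth is the number of layers of gates. The class $\mathrm{TC}^0_D$ consists of the sequences of Boolean functions having circuits of depth $D$ and polynomial size, and $\mathrm{TC}^0=\bigcup_D\mathrm{TC}^0_D$. It is known that $\mathrm{TC}^0_2\ne\mathrm{TC}^0_3$ \cite{HMPST}. Whether the hierarchy is infinite is a long-standing open problem.

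\begin{theorem}\label{th:depth}
Let $F(z)=\pm|z|^{p-1}z$ with $1<p<3$. For all $D$ and $L\ge2$ there is $C$ such that every threshold circuit of depth $D$ and size $n\ge2$ is equivalent to one of depth $L$ and size at most $(n\,\nn_L(n^{-C}))^C$. In particular, if $\nn_L(\e)$ is polynomially bounded for some $L$, then $\mathrm{TC}^0=\mathrm{TC}^0_L$.
\end{theorem}

\begin{proof}[Sketch of proof]
Complete proofs are in Appendices \ref{Bb}--\ref{E}. A bump of mean zero, width $\ell$ and amplitude $a$ disappears after a time of order $\ell^2$. It leaves a mass $\ell^{d+2}q(a)$, where $q$ is not affine. Hence $n\asymp\ell^{-d}$ bumps shift the mean by approximately $\ell^{d+2}\sum_iq(a_i)$. The equation then applies $F$ to this shift. The Fourier component of $F$ at frequency $\xi=\ell^{-d-2}$ produces a perturbation of $\exp(\ii\sum_iq(a_i))$, which needs exponentially many ridge functions in $n\asymp\xi^{1/s_*}$. For a non-polynomial power, that component has size $\xi^{-p-1}$ and so is visible at polynomial accuracy.

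For Theorem \ref{th:depth} we use the masses left at one scale as the bumps of the next. The output of each stage is much smaller than its input. We remove the input by arranging identical copies of it with signs whose moments vanish.
\end{proof}

\subsection{The critical smoothness for one hidden layer}

The sketch suggests comparing the decay of $\hat F(\xi)$ with $\exp(-\xi^{1/s_*})$. This gives the correct threshold.

\begin{theorem}\label{th:gevrey}
Let $\gamma\ge1$.
\begin{enumerate}
\item[\rm(i)] Let $F\in G^{\gamma s_*}$ near $I$ and $1\le r<\infty$. For small $\e$, a ReLU neural operator with one hidden layer, with size and weights at most $\exp(C\log^\gamma\e^{-1})$, approximates $\Gamma^+$ within $\e$ in $L^r(0,T;L^\infty)$, uniformly on $\B$.
\item[\rm(ii)] If $\nn(\e)\le\exp(C\log^\gamma\e^{-1})$ for all small $\e$, then $F\in G^s$ on $\{z\in(-R,R):F(z)\ne0\}$ for every $s>\gamma s_*$.
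\end{enumerate}
\end{theorem}

The proofs are in Appendices \ref{Ff} and \ref{G}. The case $\gamma=1$ is polynomial complexity, and (i) then covers all real analytic $F$. Combining the two parts gives an exact exponent.

\begin{corollary}
Let $s>s_*$ and $F\in G^s$ near $I$. Suppose that, at some $z\in(-R,R)$ with $F(z)\neq0$, the germ of $F$ belongs to no $G^{s'}$ with $s'<s$. Then
\[
\limsup_{\e\to0}\frac{\log\log\nn(\e)}{\log\log\e^{-1}}=\frac{sd}{d+2}.
\]
\end{corollary}

\begin{remark}
For $a>0$, the function $F(z)=-z^3(1+\exp(-|z-1|^{-a}))$ has Gevrey index $1+1/a$ at $z=1$. If $R>1$, one hidden layer therefore has polynomial complexity if and only if $a\ge d/2$.
\end{remark}

\begin{remark}
Theorems \ref{th:curse} and \ref{th:gevrey}\,(ii) use the architecture only through Lemma \ref{le:rank}. Its proof also covers operators $\sum_{h\le H}\sigma_h(\lambda_h(u_0))\tau_h$, with size $H$, arbitrary continuous $\sigma_h$, linear functionals $\lambda_h$ and $\tau_h\in L^1(\Omega)$. These include DeepONets with a shallow branch network and any trunk network.
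\end{remark}

\section{Discussion}

For non-polynomial powers, the layers of a Picard-type network cannot be traded for polynomial width in a single hidden layer. For the Allen--Cahn and Fisher--KPP equations they can, on every fixed interval of existence.

Several limitations remain. For $L\ge3$, our obstruction is conditional and assumes polynomially bounded weights. In view of \cite{VS}, we expect that an unconditional result for all depths needs new circuit lower bounds. The inverse theorem does not cover the endpoint $s=\gamma s_*$ or the zeros of $F$. We have treated only the periodic Laplacian. For operators whose semigroups have smoothing exponent $\nu$, as in \cite{FTO}, scaling suggests the critical index $1+1/\nu$.

\appendix
\section*{Appendix}

\section{Proof of Proposition \ref{pr:deep}}\label{A}

We begin with two reductions that are used again in Appendix \ref{Ff}. The Fej\'er mean $P$ of order $K_0$ on $\T^d$ maps $\B$ into itself, and
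\[
\|S(t)(u_0-Pu_0)\|_\infty\le C\min\{1,(K_0t)^{-1/2}\}.
\]
By \eqref{stab}, for some $K_0\le\e^{-C}$, replacing $u_0$ by $Pu_0$ changes the solution by at most $\e$ in $L^r(0,T;L^\infty)$.

The operator $\mathcal D$ is bounded from $L^\infty(\Omega)$ to $C^{1/2}(\Omega)$. Hence $S(t)Pu_0$ and $\Gamma^+(Pu_0)$ have $C^{1/2}$ norm at most $CK_0$. Discrete Fej\'er means, applied after even reflection in $t$, give $N$ nodes $z_k\in\Omega$ with positive times and functions $\tau_k\ge0$ in the span of $\varphi_1,\dots,\varphi_N$ such that
\begin{equation}\label{fejer}
\sum_k\tau_k=1,\qquad\Big\|f-\sum_kf(z_k)\tau_k\Big\|_\infty\le CK^{-1/2}\|f\|_{C^{1/2}(\Omega)}.
\end{equation}

For $K\ge K_0$, applying \eqref{fejer} to $S(t)Pu_0$ gives the input layer. The kernel of $f\mapsto\mathcal D[f](z_k)$ has $L^1$ modulus of continuity $O(h^{1/2})$, so it is within $CK^{-1/2}$ of its Fej\'er mean in $L^1$. With \eqref{fejer}, this gives a nonlocal layer within $CK^{-1/2}$ of $\mathcal D$ in the $L^\infty$ operator norm.

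Make $F$ constant on either side of $I$, and replace it by a piecewise linear interpolant. One layer then performs a Picard step with error $\delta$, using size and weights $(\e\delta)^{-C}$. The input is carried along by $z=\sigma(z)-\sigma(-z)$. After $J$ steps the error is at most $C^J\delta+C^J/J!$. Take $J\asymp\log\e^{-1}$ and $\delta=\e^C$, and finally replace $\e$ by $\e/C$. \qed

\section{Approximate rank}\label{Bb}

Fix $\alpha_0\in\R$ and $r_0\in(0,1]$, and let $X=[-r_0,r_0]$ with the uniform probability measure. We also write $\alpha_0$ for the constant vector in $\R^n$, and identify a function $f(a)$ with the kernel $f(\alpha_0+x+y)$ on $X^n\times X^n$. A kernel has rank at most $k$ if it is a sum of $k$ products $f_1(x)f_2(y)$ of bounded measurable functions. Rank is subadditive, and submultiplicative under pointwise products. Let $\rk_\e(f)$ be the least rank of a kernel uniformly within $\e$ of $f$.

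\begin{lemma}\label{le:rank}
Let the datum of $u(\cdot\,;a)$ be an affine map from $\alpha_0+[-8r_0,8r_0]^n$ into $\B$. Let $\nu$ be a complex measure on $[0,T]$ of total variation at most $1$, and $f(a)=\int\bar u(t;a)\,d\nu(t)$. Then
\[
\rk_\e(f)\le(n/\e)^C\,\nn(\e^4)\qquad(0<\e<\e_0),
\]
where $C$ and $\e_0$ do not depend on $n$, $\nu$ or the affine map.
\end{lemma}

\begin{proof}
We may take $\alpha_0=0$. Since $|\bar u'|\le C$, we can replace $\nu$ by a density bounded by $\e^{-2}$, with error $C\e^2$. A neural operator of accuracy $\e^4$ then gives a function
\[
g(a)=g_0+\sum_{h\le H}\int_\Omega\sigma\big(\mu_h(z)\cdot a+b_h(z)\big)\,d\nu_h(z),\qquad|g-f|\le C\e^2\text{ on the cube}.
\]
Here the $\nu_h$ are finite measures, and $\mu_h,b_h$ are trigonometric polynomials of degree at most $K$ in each variable. By uniform approximation on a compact set, we may assume that $\sigma$ is smooth.

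Let $J=\lceil n\e^{-4}\rceil$, and let $\kappa$ be the $J$-fold convolution of the uniform probability on $[-6r_0/J,6r_0/J]$. Its variance is $12r_0^2/J$. By \eqref{stab}, $f$ is $C$-Lipschitz for the maximum norm. So $\tilde g=g*\kappa^{\otimes n}$ is within $C\e^2$ of $f$ on $[-2r_0,2r_0]^n$.

The measure $\kappa^{(J)}$ has total variation at most $(J/(6r_0))^J$. For $|\tau|\le r_0$, the Taylor remainder $\kappa(\cdot+\tau)-\sum_{j<J}\tau^j\kappa^{(j)}/j!$ is therefore supported in $[-7r_0,7r_0]$ and has variation at most $(J/6)^J/J!\le2^{-J}$. Taking tensor products and using $|g|\le C$, we find for $x,y\in X^n$ that
\[
\Big|\tilde g(x+y)-\sum_{\max\alpha_i<J}\partial^\alpha\tilde g(y)\frac{x^\alpha}{\alpha!}\Big|\le C\big((1+2^{-J})^n-1\big)\le C\e^2 .
\]
Since $\partial^\alpha[\sigma(\mu\cdot a+b)]=\mu^\alpha\sigma^{(|\alpha|)}(\mu\cdot a+b)$, the sum, as a function of $x$, lies in the span of
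\[
\sum_{|\alpha|=j,\ \max\alpha_i<J}\mu_h(z)^\alpha\frac{x^\alpha}{\alpha!}\qquad(h\le H,\ 0\le j<nJ,\ z\in\Omega).
\]
For fixed $h$ and $j$, this is a trigonometric polynomial in $z$ of degree at most $jK$, so its values span at most $(2jK+1)^{d+1}$ dimensions. The rank is thus at most $HN(nJ)^{d+2}$.
\end{proof}

The next lemma allows an error of order $n$ in the phase, provided that each partial derivative of the error is small. This is what makes it applicable to a PDE. Its final trace estimate is of the kind used in quantum source coding \cite{Schu}.

\begin{lemma}\label{le:phase}
Let $q$ be a real $C^1$ function on $\alpha_0+[-2r_0,2r_0]$ that is not affine. There are $\eta_0,\kappa_0>0$ such that, for every $n$ and every real $C^1$ function $\phi$ with $|\partial_i\phi(a)-q'(a_i)|\le\eta_0$ for all $i$ and $a$,
\[
\rk_{1/4}(e^{\ii\phi})\ge\tfrac14e^{\kappa_0n}.
\]
\end{lemma}

\begin{proof}
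Again take $\alpha_0=0$. Let $\varrho$ be the average over $y\in X$ of the projections onto the unit vectors $e^{\ii q(\cdot+y)}\in L^2(X)$. These vectors are not all proportional, since $q'$ is not constant. Hence $\|\varrho\|<1$.

On $L^2(X^n)$, let $E_i$ be averaging in $x_i$, and put $\mathcal N=\sum_i(1-E_i)$. Let $\Pi$ be the spectral projection of $\mathcal N$ on $[0,16\eta_0^2n]$. For $y\in X^n$, let $D_y$ be multiplication by $\prod_ie^{\ii q(x_i+y_i)}$, and put $\Pi_y=D_y\Pi D_y^*$ and $f_y=e^{\ii\phi(\cdot+y)}$.

The function $v=D_y^*f_y$ satisfies $|\partial_iv|\le\eta_0$, so $(\mathcal Nv,v)\le\eta_0^2n$. Therefore $\|f_y-\Pi_yf_y\|\le1/4$. Moreover $\Pi\le2^{16\eta_0^2n}2^{-\mathcal N}$ and $2^{-\mathcal N}=\prod_i(1+E_i)/2$. Averaging over $y$ gives
\[
\mathbb E_y\Pi_y\le2^{16\eta_0^2n}\Big(\frac{1+\varrho}2\Big)^{\otimes n}\le e^{-\kappa_0n}
\]
if $\eta_0$ and $\kappa_0$ are small.

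If $\rk_{1/4}(e^{\ii\phi})=k$, there is an orthogonal projection $W$ of rank at most $k$ with $\|f_y-Wf_y\|\le1/4$ for all $y$. Then $\|W\Pi_yf_y\|\ge1/2$, and so $\operatorname{tr}(W\Pi_y)=\|W\Pi_y\|_{\rm HS}^2\ge1/4$. Averaging yields $1/4\le ke^{-\kappa_0n}$.
\end{proof}

\section{Oscillating initial data}\label{Cc}

In this appendix, $|c|<R$ and $F$ is not affine on $(-R,R)$. Put
\[
\mathcal Q(\psi)=\int_0^\infty\!\!\int_{\R^d}\big[F(c+e^{t\Delta}\psi)-F(c)\big]\,dx\,dt .
\]

\begin{lemma}\label{le:profile}
For each integer $N_0\ge2$ there is $\chi\in C_c^\infty(\R^d)$ such that $\psi=\Delta^{N_0}\chi$ satisfies $|c+\psi|<R$ and $\mathcal Q(\psi)\ne0$.
\end{lemma}

\begin{proof}
We have $\|e^{t\Delta}\psi\|_1\le C(1+t)^{-2}\|\chi\|_{W^{2N_0,1}}$. If the assertion fails, then by density $\mathcal Q(\psi)=0$ for all Schwartz functions $\chi$ with $|c+\psi|<R$. This class is invariant under the heat flow. Differentiating $\mathcal Q(e^{t\Delta}\psi)$ at $t=0$ gives $\int[F(c+\psi)-F(c)]\,dx=0$.

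Let $w$ be a smooth $1$-periodic function of mean zero with $|c+w|<R$, and let $w_1$ be a periodic antiderivative of $w$ of order $2N_0$. Take $\chi=\lambda^{-2N_0}\chi_0(x)w_1(\lambda x_1)$ with a cutoff $0\le\chi_0\le1$. Let $\lambda\to\infty$, and then let $\chi_0$ tend to the indicator of a cube. We obtain $\int_0^1F(c+w)=F(c)$. Letting $w$ approach functions with two values, we see that each difference quotient of $F$ to the right of $c$ equals each one to the left. So $F$ is affine on $(-R,R)$, a contradiction.
\end{proof}

Fix such a $\psi$ with $N_0=2$, and let $q(\alpha)=\mathcal Q(\alpha\psi)$ for $\alpha\in[0,1]$. Then $q\in C^1$, $q(0)=q'(0)=0$ and $q(1)\ne0$. Choose $\alpha_0\in(0,1)$ in no neighborhood of which $q$ is affine, and choose $r_0$ with $8r_0<\min\{\alpha_0,1-\alpha_0\}$.

For $\Lambda$ large and $0<\ell<1/\Lambda$, let $x_1,\dots,x_n$ be the uniform grid of $\T^d$ with $n=\lfloor1/(\Lambda\ell)\rfloor^d$ points. Let $\psi_i$ be the periodization of $\psi((\cdot-x_i)/\ell)$. These functions have disjoint supports. For $a\in[0,1]^n$ put
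\[
w_a=\sum_ia_i\psi_i,\qquad Q(a)=\int_0^\infty\!\!\int_{\T^d}\big[F(c+S(t)w_a)-F(c)\big]\,dx\,dt .
\]

\begin{lemma}\label{le:cells}
\begin{enumerate}
\item[\rm(i)] $\ell^{-d-2}\partial_iQ(a)-q'(a_i)\to0$ as $\Lambda\to\infty$, uniformly in $\ell$, $i$ and $a$.
\item[\rm(ii)] Fix $\Lambda$ and $t_0\in(0,T)$, and put $\zeta_0=\exp\int_0^{t_0}F'(U_c)\,dt$. The solution with datum $c+w_a(m\,\cdot)$ satisfies
\[
\partial_i\bar u(t_0;a)=m^{-2}\zeta_0\big(\partial_iQ(a)+o(\ell^{d+2})\big)
\]
as $m\to\infty$ and $\ell\to0$, uniformly in $i$ and $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi(t)=e^{t\Delta}\psi$, which is integrable on $(0,\infty)\times\R^d$. Unfolding and rescaling give
\[
\ell^{-d-2}\partial_iQ=\int_0^\infty\!\!\int_{\R^d}F'\big(c+(S(\ell^2t)w_a)(x_i+\ell y)\big)\Psi(t,y)\,dy\,dt .
\]
In the variable $y$, the bumps lie on a lattice of spacing at least $\Lambda$. For fixed $(t,y)$, the argument of $F'$ is thus $c+a_i\Psi(t,y)+o(1)$, uniformly in the parameters. Dominated convergence proves (i).

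For (ii), let $-\partial_t\zeta=\Delta\zeta+F'(u)\zeta$ with $\zeta(t_0)=1$. Then $\partial_i\bar u(t_0)=\langle\zeta(0),\psi_i(m\,\cdot)\rangle$. Since $\psi_i$ has mean zero, Duhamel's formula for $\zeta$ gives
\[
\partial_i\bar u(t_0)=m^{-2}\int_0^{m^2t_0}\!\!\int_{\T^d}\big(F'(u)\zeta\big)(t/m^2,x/m)\,S(t)\psi_i(x)\,dx\,dt .
\]
The integral of $|S(t)\psi_i|$ is $O(\ell^{d+2})$ over $t>0$, and $O(\ell^{d+4})$ over $t>1$. For $t\le1$ we have $u(t/m^2,x/m)=c+S(t)w_a+O(m^{-2})$. By \eqref{stab},
\begin{equation}\label{near}
\|u(t)-U_c(t)\|_\infty\le C(e^{-m^2t}+m^{-2}).
\end{equation}
Comparison then shows that $\zeta\to\zeta_0$ uniformly on $[0,m^{-2}]\times\T^d$, and (ii) follows.
\end{proof}

\section{Proof of Theorem \ref{th:curse}}

\step{Step 1} The Fourier transform of $F$ is a homogeneous distribution, equal to $c_F\xi^{-p-1}$ for $\xi>0$. Here $c_F\ne0$, because $F$ is real and is not a polynomial. Let $\chi\in C_c^\infty(-1,1)$ equal $1$ on $[-1/2,1/2]$, and let $|z|\le1/4$. The function $y\mapsto(1-\chi(y-z))F(y)$ is smooth, and its derivatives of high order are bounded in $L^1$ uniformly in $z$. Hence
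\[
\int F(b+z)\chi(b)e^{-\ii\xi b}\,db=c_F\xi^{-p-1}e^{\ii\xi z}+O(\xi^{-p-2}).
\]
A Riemann sum with $O(\xi^{p+3})$ nodes $b_k\in[-1,1]$ gives
\begin{equation}\label{expo}
e^{\ii\xi z}=\sum_kc_kF(b_k+z)+O(1/\xi)\quad(|z|\le1/4),\qquad\sum_k|c_k|\le C\xi^{p+1}.
\end{equation}

\step{Step 2} Use Appendix \ref{Cc} with $c=0$ and $\ell^{d+2}=1/\xi$. Fix $\Lambda$ so large that Lemma \ref{le:phase} applies to $\xi Q$. Then $n\asymp\xi^{1/s_*}$, and $|Q|\le Cn/\xi\le1/4$ for large $\xi$.

Put $\alpha=\min\{1,2p-2\}$ and $m=\lceil\xi^{(p+2)/\alpha}\rceil$. Let $\delta$ be a fixed negative power of $\xi$, and put $\kappa=\delta^{p-1}m^{-2}$. For $|b|\le1$ consider the datum
\[
u_0=\delta\big(\kappa b+w_a(m\,\cdot)\big)\in\B .
\]
By the choice of $\delta$, we can place these data in the unit ball of any prescribed $C^k$.

The function $v=u/\delta$ solves \eqref{P} with nonlinearity $\delta^{p-1}F$, and \eqref{osc} holds for $v$ uniformly in $\delta$. Up to time $t_1=3m^{-2}\log m$ we have $v=S(t)[w_a(m\,\cdot)]+O(t_1)$. Integrating the equation gives
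\[
\bar v(t_1)=\kappa\big(b+Q(a)+O(1/m)\big).
\]
By \eqref{osc}, $\bar v'=\delta^{p-1}(F(\bar v)+O(e^{-m^2t}))$. Gronwall's inequality gives $|\bar v|\le C\kappa$ on $[t_1,T]$, and hence $\bar v=\kappa(b+Q(a)+O(m^{-\alpha}))$ there. Integrating once more, we obtain
\[
\bar u(T)-\bar u(T/2)=\tfrac T2(\delta\kappa)^p\big(F(b+Q(a))+O(m^{-\alpha})\big).
\]

\step{Final step} By \eqref{expo}, $e^{\ii\xi Q(a)}$ is within $1/8$ of a combination of at most $\xi^C$ functions $\bar u(T)-\bar u(T/2)$, with coefficients at most $\xi^C$. Apply Lemma \ref{le:rank} to each of them. Lemma \ref{le:phase} gives
\[
\tfrac14e^{\kappa_0n}\le\xi^C\,\nn(\xi^{-C})
\]
for all large real $\xi$. Since $n\asymp\xi^{1/s_*}$, the theorem follows. \qed

\section{Proof of Theorem \ref{th:depth}}\label{E}

Constants may now depend on $D$ and $L$. We write $b$ for the Boolean input.

\step{Step 1} We replace the gates by $F$. Take a Lipschitz function of period $8n$ that equals $\operatorname{sign}z$ for $1/2\le|z|\le2n$, and approximate it by a Fej\'er mean of degree $n^C$. Apply \eqref{expo} to each exponential $e^{\ii\omega z}=e^{\ii\xi(\omega z/\xi)}$, with $\xi$ a large power of $n$, and take real parts. This approximates $\operatorname{sign}z$ within $1/(4n)$ on that range.

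Errors of this size in the inputs of a gate change its argument by at most $1/4$. So the output of the circuit is within $1/4$ of an expression with $D'=2D+1$ layers of two kinds. In a linear layer, each value is a combination of at most $n^C$ values of the preceding layer, with coefficients at most $n^C$. In a nonlinear layer, each value is $F$ of a value of the preceding layer. The constant $1$ is available in every layer, and all values are at most $n^C$.

\step{Step 2} We collect three facts about the equation on $\R$. Let $G_t$ be the heat kernel, and let $\eta$ be small.

(a) \emph{Separated data evolve independently.} Take at most $1/\eta$ data $g_k$, bounded by $R$ and supported within $\ell\le\eta$ of points that are $\ell/\eta$ or more apart. Let $v_k$ be their solutions. At time $\ell^2$, the solution with datum $\sum g_k$ equals $\sum v_k+O(e^{-1/\eta})$ in $L^1$. Indeed, $|v_k|\le CS(t)|g_k|$, and
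\[
\Big|F\Big(\sum v_k\Big)-\sum F(v_k)\Big|\le C\sum_{k\ne k(x)}|v_k|,
\]
where $k(x)$ labels the point nearest to $x$. The claim follows from Gaussian decay and Gronwall's inequality in $L^1$.

(b) \emph{Small masses are perturbative.} Consider $\partial_tw=\partial_x^2w+\kappa F(w)$ on $[0,t_1]$ with $\|w(0)\|_1\le\varrho$. In the norm $\sup_t(\|w\|_1+\sqrt t\|w\|_\infty)$, the Duhamel map has Lipschitz constant $k_0=C\kappa\varrho^{p-1}t_1^{(3-p)/2}$ on the ball of radius $4\varrho$. This uses $\|G_t\|_\infty\le t^{-1/2}$ and $p<3$. If $k_0$ is small, the solution depends Lipschitz continuously on $w(0)\in L^1$. It is within $Ck_0\varrho$ of $S(t)w(0)$ and within $Ck_0^2\varrho$ of the next Picard iterate.

(c) \emph{For each $N_0\ge3$ there is a finite sum $\nu=\sum\sigma_k\delta_{z_k}$, with $\sigma_k=\pm1$ and points at least $1$ apart, whose moments of order less than $2N_0$ vanish and for which $\mathcal Q(\nu)\ne0$.} Here $c=0$ and $d=1$ in the definition of $\mathcal Q$. To see this, start from $\psi=\chi^{(2N_0)}$ in Lemma \ref{le:profile}. For measures with bounded variation, a common compact support and these vanishing moments,
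\begin{equation}\label{mom}
\|S(t)\nu\|_1\le C(1+t)^{-N_0},\qquad\int(1+|x|)|F(S(t)\nu)|\,dx\le Ct^{-\frac{p-1}2}(1+t)^{\frac12-N_0}.
\end{equation}
So $\mathcal Q$ is continuous along weakly convergent sequences of such measures. We may therefore replace the derivative by a difference quotient with a small step $h$. We may then replace $\chi$ by a multiple of a sum of signed unit masses at points that are distinct modulo $h$. Multiplying the measure by a positive constant, or dilating it, multiplies $\mathcal Q$ by a positive factor. This proves (c).

\step{Step 3} Let $\eta=n^{-A}$, where $A$ is chosen last, and let $\alpha=\min\{1/2,3-p\}$. No constant $C$ in this step depends on $A$. We say that $g$ \emph{carries $y$ at scale $\ell$ with unit $M$} if $|g|\le R$, $g$ is supported in $[-\ell,\ell]$, and its solution $v$ satisfies
\[
\|v(\ell^2)-MyG_{\ell^2}\|_1\le|M|\,n^C\eta^\alpha .
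\]
Since $F$ is odd, $-g$ then carries $-y$. We construct for each value $y(b)$ a datum that is affine in $b$ and carries $y(b)$. The scale and the unit depend only on the layer. They start from $\ell=\eta^{3D'+1}$ and $M=\eta^{\beta_0}$, and change as follows:
\begin{align*}
\text{linear layer:}&\quad\ell'=\ell/\eta^3,\quad M'=M\eta^{-1/2};\\
\text{nonlinear layer:}&\quad\ell'=\ell/\eta^2,\quad M'=\pm\kappa\,\mathcal Q(\nu)M,\quad\kappa=(\ell/\eta)^{3-p}|M|^{p-1}.
\end{align*}
The sign is the one in $F$. Each of $\ell,M,\kappa$ is a constant times a power of $\eta$, and the exponents do not depend on $\nu$. First choose $\beta_0$ so that, for small $\eta$, we have $|M|\le\eta^2\ell$ and $|M|^{p-1}\le\eta^5$ in all layers. Then choose $N_0$ so that $\eta^{2N_0}\le\eta\kappa$ in all nonlinear layers, and fix $\nu$ by (c).

\emph{Inputs and constants.} By (b), the datum $My(2\eta\ell)^{-1}1_{[-\eta\ell,\eta\ell]}$ carries $y\in\{\pm1\}$.

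\emph{Linear layers.} Round each coefficient to $\eta^{1/2}m_k$ with $m_k\in\mathbb Z$. Take $|m_k|$ copies of the corresponding datum, with the sign of $m_k$. There are at most $n^C\eta^{-1/2}\le1/\eta$ copies in all. Place them $\ell/\eta$ apart, within $\ell/\eta^2$ of the origin. Use (a) up to time $\ell^2$, and the linear approximation in (b) up to time $\ell'^2$. The translations change $G_{\ell'^2}$ by $O(\eta)$ in $L^1$. So the resulting datum carries the required combination with unit $M'$.

\emph{Nonlinear layers.} Let $g$ carry $y$, and put $\lambda=\ell/\eta$. Let $u$ have datum $\sum\sigma_kg(\cdot-\lambda z_k)$, and put
\[
w(t,x)=(\lambda/M)\,u(\ell^2+\lambda^2t,\lambda x).
\]
Then $\partial_tw=\partial_x^2w+\kappa F(w)$. By (a), up to an exponentially small error,
\[
w(0)=\nu*f,\qquad\|f-yG_{\eta^2}\|_1\le n^C\eta^\alpha .
\]
The copies are identical, so their errors are also convolved with $\nu$. The time $\ell'^2$ corresponds to $t_1=\eta^{-2}-\eta^2$. By (b), in $L^1$,
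\[
w(t_1)=S(t_1)\nu*f+\kappa\int_0^{t_1}S(t_1-t)F(S(t)\nu*f)\,dt+O(n^C\kappa^2\eta^{-4}).
\]
By \eqref{mom} and our choices, the first and last terms are $O(n^C\kappa\eta)$. Replacing $f$ by $yG_{\eta^2}$ in the integral changes it by $O(n^C\eta^\alpha)$, because $t^{-(p-1)/2}\|S(t)\nu\|_1$ is integrable. The integral becomes
\[
|y|^{p-1}y\int_{\eta^2}^{\eta^{-2}}S(\eta^{-2}-t)F(S(t)\nu)\,dt=|y|^{p-1}y\,\big(\mathcal Q(\nu)G_{\eta^{-2}}+O(\eta^\alpha)\big).
\]
Here we used \eqref{mom} and $\|G_{\eta^{-2}-t}(\cdot-x)-G_{\eta^{-2}}\|_1\le C\eta(\sqrt t+|x|)$. Thus the new datum carries $F(y)$ at scale $\ell'$ with unit $M'$.

\step{Final step} Periodize the datum of the last layer, and regard it as a function of $x_1$ on $\T^d$. The proof of (a) applies to this periodization, with norms taken over one period, and (b) holds on $\T$ up to time $T$. Hence, for $A$ large, $\bar u(t)/M$ is within $1/2$ of the output of the circuit for $T/2\le t\le T$.

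Let $\Gamma$ attain $Z=\nn_L(\e)$, where $\e=n^{-C}\le T|M|/8$. The average of $\Gamma(u_0)/M$ over $[T/2,T]\times\T^d$ has the correct sign and absolute value at least $1/4$. All features of $\Gamma$ are bounded and Lipschitz on $\Omega$, with constants $(nZ)^C$. So all integrals can be replaced by Riemann sums with $(nZ)^C$ nodes. As the datum is affine in $b$, we get an ordinary ReLU network with $L-1$ hidden layers, with size and weights $(nZ)^C$, that has the correct sign with margin $1/8$.

We finish as in \cite{MSS}. Round the weights to multiples of $\delta=(nZ)^{-C'}$, and replace each ReLU, on its bounded range, by $\delta\sum_{k\ge1}1_{\{z\ge k\delta\}}$. For a large integer $C'$ the sign of the output is unchanged. Clearing denominators gives a threshold circuit of depth $L$ and size $(nZ)^C$. \qed

\section{Proof of Theorem \ref{th:gevrey} (i)}\label{Ff}

Here Fourier transforms are normalized by $g(z)=\int\hat g(\xi)e^{\ii\xi z}d\xi$. An \emph{atom} is a function
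\[
u_0\mapsto\frac{e^{\ii\langle\mu,u_0\rangle}}{1+\e\|\mu\|_1},\qquad\mu\in L^1(\T^d;\R).
\]
For $E\subset\B$, let $\|\cdot\|_E$ be the gauge of the closure, under pointwise convergence on $E$, of the complex absolutely convex hull of the atoms. It dominates the supremum norm and is submultiplicative. Its unit ball is closed and convex, so bounds pass to pointwise limits and integrals. Moreover,
\begin{equation}\label{wiener}
\|g(\langle\mu,\cdot\rangle+b)\|_E\le\int(1+\e\|\mu\|_1|\xi|)|\hat g|\,d\xi,\qquad\|\beta f\|_\B\le\|\beta\|_\B\|f\|_E\quad\text{if }\beta=0\text{ off }E.
\end{equation}

\step{Step 1} We partition $\B$ into cells on which the linear evolution varies little after integration in time.

\begin{lemma}\label{le:part}
Let $\sqrt\e\le\delta\le1/2$. There are finitely many functions $\beta$ on $\B$, with $\sum\beta=1$ and $\sum\|\beta\|_\B\le\exp(C\delta^{-d/2})$, and a function $\omega$ with $\delta\le\omega\le C$ and $\int_0^T\omega\le C\delta$, such that
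\[
\|S(t)(u_0-v_0)\|_\infty\le\omega(t)\qquad\text{whenever }\beta(u_0)\beta(v_0)\ne0 .
\]
\end{lemma}

\begin{proof}
Let $P_j$, $j\ge0$, be smooth Littlewood--Paley projections. Their kernels are bounded in $L^1$, and $\|S(t)P_jw\|_\infty\le Ce^{-4^jt/C}\|P_jw\|_\infty$ for $t\le T$. By Bernstein's inequality, $\|P_jw\|_\infty\le2\max_{X_j}|P_jw|$ for a grid $X_j$ with $C2^{jd}$ points.

Choose $J$ with $4^{-J}\le\delta<4^{1-J}$, and put $\eta_j=8^{j-J}\ge\e/C$. Take $g\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}g(\cdot-k)=1$. Let $\beta$ range over the nonzero products
\[
\prod_{j\le J}\prod_{x\in X_j}g\big(P_ju_0(x)/\eta_j-k_{j,x}\big),\qquad k_{j,x}\in\mathbb Z .
\]
Each factor has bounded norm by \eqref{wiener}, and $k_{j,x}$ takes at most $C/\eta_j$ values. Thus
\[
\log\sum\|\beta\|_\B\le C\sum_{j\le J}2^{jd}(1+J-j)\le C\delta^{-d/2}.
\]
On a cell, $\|P_j(u_0-v_0)\|_\infty\le C\min\{\eta_j,1\}$ for all $j$. We may therefore take
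\[
\omega(t)=\delta+\min\Big\{2R,\ C\sum_{j\ge0}e^{-4^jt/C}\min\{\eta_j,1\}\Big\}.\qedhere
\]
\end{proof}

\step{Step 2} We run Picard's iteration in the algebra of each cell. Put $[f]_\rho=\int(1+|\xi|)e^{\rho|\xi|}|\hat f|\,d\xi$.

\begin{lemma}\label{le:picard}
Given $K_1$, there is $c_1>0$ with the following property. Let $\sqrt\e/c_1\le\rho\le1$, and let $\hat f_0,\hat f_1$ be supported in $[-1/\e,1/\e]$. Suppose that $f_0$ is real on $\R$, $[f_0]_\rho\le K_1$ and $[f_1]_\rho\le c_1\rho$. Then \eqref{P} with nonlinearity $f_0+f_1$ has a complex solution for every $u_0\in\B$. It depends holomorphically on $f_1$, and
\[
|u|\le C,\qquad\|u(t,x)\|_\B\le\exp(C\rho^{-d/2})\quad(t>0).
\]
\end{lemma}

\begin{proof}
Use Lemma \ref{le:part} with $\delta=c_1\rho$. Fix $E=\{\beta\ne0\}$ and $v_0\in E$, and let $v$ be the real solution with datum $v_0$ and nonlinearity $f_0$. The function $a=S(t)(u_0-v_0)(x)$ is affine in $u_0$, with a kernel of $L^1$ norm $1$. On $E$ it equals $\omega g(a/\omega)$, where $g\in C_c^\infty$ is the identity on $[-1,1]$. Hence $\|a\|_E\le C\omega(t)$. Writing $e^{\ii\xi a}-1=\ii\xi a\int_0^1e^{\ii\tau\xi a}d\tau$, we get for $|\xi|\le1/\e$
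\[
\|e^{\ii\xi a}\|_E\le2,\qquad\|e^{\ii\xi a}-1\|_E\le C|\xi|\omega(t).
\]
If $\|w\|_E\le\rho$, the power series gives $\|e^{\ii\xi w}\|_E\le e^{\rho|\xi|}$ and $\|e^{\ii\xi w}-1\|_E\le|\xi|e^{\rho|\xi|}\|w\|_E$. Integrating against $\hat f_0$ and $\hat f_1$, we obtain
\[
\|(f_0+f_1)(v+a+w)-f_0(v)\|_E\le C_1(\|w\|_E+\omega(t)).
\]
Let $w_0=0$ and $w_{l+1}=\mathcal D[(f_0+f_1)(v+a+w_l)-f_0(v)]$. By induction,
\[
\|w_l(t,x)\|_E\le C_1e^{C_1t}\int_0^T\omega\le\rho
\]
if $c_1$ is small. The nonlinearity is Lipschitz on $|\operatorname{Im}z|\le\rho$, so the iterates converge uniformly. Their limit gives a solution $u=v+a+w$, holomorphic in $f_1$, with $\|u(t,x)\|_E\le C$. Bounded solutions are unique, so $u=\sum\beta u$, and \eqref{wiener} completes the proof.
\end{proof}

\step{Step 3} Let $s=\gamma s_*$. After multiplying $F$ by a $G^s$ cutoff equal to $1$ near $I$, we have $|\hat F(\xi)|\le Ce^{-4h(\xi)}$, where $h(\xi)=c_2|\xi|^{1/s}$. Put $k=\lceil\log\e^{-1}\rceil$, and define $\Xi>0$ by $h(\Xi)=k$. Let $j(\xi)=\lfloor h(\xi)\rfloor$ if $h(\xi)\ge(s+1)\log k$, and $j(\xi)=0$ otherwise. For $\lambda\in\mathbb C$, with $0^0=1$, put
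\[
F_\lambda(z)=\int_{|\xi|\le\Xi}\lambda^{j(\xi)}\hat F(\xi)e^{\ii\xi z}\,d\xi,\qquad\rho_0=k/\Xi,\qquad\rho=\Xi^{-2/(d+2)}.
\]
The spectrum of $F_0$ lies in $|\xi|\le C\log^sk$, so $[F_0]_{\rho_0}$ and $[F_0]_\rho$ are bounded. For $|\xi|\le\Xi$ with $j(\xi)\ne0$, we have $\rho_0|\xi|\le h(\xi)$ and $h(\xi)/2\le j(\xi)\le h(\xi)$. Therefore
\[
[F_\lambda-F_0]_{\rho_0}\le Ck^{-s-1}\quad(|\lambda|\le e),\qquad[F_\lambda-F_0]_\rho\le Ck^{-s-1}\quad(|\lambda|\le e^{-2\rho/\rho_0}).
\]
Both $\rho_0$ and $\rho$ are at least $k^{-s}/C$, so Lemma \ref{le:picard} applies in both cases when $\e$ is small.

Expand the solution for $F_\lambda$ as $\sum_j\lambda^ju^{[j]}$. Cauchy's formula on the two circles gives
\[
|u^{[j]}|\le Ce^{-j},\qquad\|u^{[j]}(t,x)\|_\B\le\exp(2j\rho/\rho_0+C\rho^{-d/2}).
\]
Now $k\rho/\rho_0=\rho^{-d/2}=\Xi^{1/s_*}\le Ck^\gamma$, and $|F-F_1|\le Ce^{-k}$ on $\R$. For each $t>0$ and $x$, the function $f=\sum_{j\le k}u^{[j]}(t,x)$ therefore satisfies
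\[
|\Gamma^+(u_0)(t,x)-f(u_0)|\le C\e,\qquad\|f\|_\B\le M:=\exp(Ck^\gamma).
\]

\step{Final step} We sample, as in \cite{Bar}. With $P$ from Appendix \ref{A}, the set $P\B$ has an $(\e^2/M)$-net whose cardinality has logarithm at most $CK_0^d\log(M/\e)$. On this finite set, $f$ is within $\e$ of $M$ times a convex combination of unimodular multiples of atoms. By Hoeffding's inequality and a union bound, an average of $(M/\e)^C$ of them suffices, with a further error $\e$. The resulting function and $f$ are both $(M/\e)$-Lipschitz, so they differ by at most $4\e$ on $P\B$.

The real part of a unimodular multiple of an atom, evaluated at $Pu_0$, is constant or a $(1/\e)$-Lipschitz function of $\langle P\mu,u_0\rangle/\|\mu\|_1\in[-R,R]$. It is within $\e/M$ of a combination of $CM/\e^2$ ReLUs. We do this at each node $z_k$ and combine the results by \eqref{fejer}. This is a neural operator of depth $2$ whose hidden features are constant on $\Omega$. Its size and weights are at most $(M/\e)^C$, and its error is at most $C\e$. Replace $\e$ by $\e/C$. \qed

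\section{Proof of Theorem \ref{th:gevrey} (ii)}\label{G}

We may assume that $F$ is not affine on $(-R,R)$. Each $z\in(-R,R)$ with $F(z)\ne0$ lies in $U_c((0,T))$ for some $|c|<R$. Write $U=U_c$. Then $U'\ne0$ and $F=U'\circ U^{-1}$ near $z$. Gevrey classes are closed under composition and under inversion of diffeomorphisms \cite{Kom}. So it suffices to prove that $U\in G^s$ on $(0,T)$ for all $s>\gamma s_*$. In this appendix $\hat V(\xi)=\int Ve^{-\ii\xi t}dt$.

Fix $0<t_0<t_0'<T$. For large $\xi$ and a large integer $m\le\xi^{1/4}$, use the data $c+w_a(m\,\cdot)$ with $\ell^{d+2}=m^2/\xi$. By \eqref{near}, we can define a time shift $\theta(a)$ by $\bar u(t_0;a)=U(t_0+\theta(a))$. Since $\zeta_0=U'(t_0)/F(c)$, Lemma \ref{le:cells} shows that $\xi\partial_i\theta$ is close to $q'(a_i)/F(c)$. Also $\theta(0)=0$. For a suitable fixed $\Lambda$, Lemma \ref{le:phase} gives
\begin{equation}\label{hard}
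\rk_{1/4}(e^{\ii\xi\theta})\ge\tfrac14e^{\kappa_0n},\qquad n\asymp(\xi/m^2)^{1/s_*},\qquad|\theta|\le Cn/\xi\le C\xi^{-2/(d+2)}.
\end{equation}
By \eqref{osc} and Gronwall's inequality for $\bar u$,
\begin{equation}\label{shift}
|u(t,x;a)-U(t+\theta(a))|+|\nabla u(t,x;a)|\le Ce^{-m^2t_0}\qquad(t_0\le t\le t_0').
\end{equation}
The hypothesis and Lemma \ref{le:rank} give, for $\nu$ of total variation at most $1$,
\begin{equation}\label{easy}
\log\rk_\e\Big(\int\bar u\,d\nu\Big)\le C\log^\gamma\e^{-1}\qquad(\e\le1/\xi).
\end{equation}

\step{Step 1} We show that $U$ belongs to some Gevrey class. Let $\chi\in G^2$ have compact support in $U((0,T))$, and put $V=\chi\circ U$. Choose $t_0,t_0'$ with $\operatorname{supp}V\subset(t_0,t_0')$, and take $m=\lfloor\xi^{1/4}\rfloor$. By \eqref{shift},
\[
\int_{t_0}^{t_0'}\chi(\bar u(t;a))e^{-\ii\xi t}\,dt=\hat V(\xi)e^{\ii\xi\theta(a)}+O(e^{-\sqrt\xi/C}).
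\]
Let $k=\lceil\xi^{\beta}\rceil$ with $\beta=1/(4s_*(1+\gamma))$. Replace the integral by a Riemann sum with $\lceil e^k\rceil$ nodes. Replace each $\bar u(t)$ by the real part of a kernel from \eqref{easy} with $\e=e^{-k}$. Then replace $\chi$ by a polynomial of degree $k$ that is within $Ce^{-\sqrt k/C}$ of $\chi$ near $I$.

The result is within $Ce^{-\sqrt k/C}$ of $\hat V(\xi)e^{\ii\xi\theta}$, and its rank is at most $\exp(Ck^{1+\gamma})=e^{o(n)}$. By \eqref{hard}, this forces $|\hat V(\xi)|\le Ce^{-\sqrt k/C}$. So $V\in G^{2/\beta}$. Since $\chi$ can be the identity near any given point, $U\in G^{2/\beta}$ on $(0,T)$.

\step{Step 2} To reach the sharp index we must take $m$ much smaller, and then the error in \eqref{shift} is no longer negligible. We will estimate its derivatives together with those of $U$. Suppose that $U\in G^{s_0}$ on $(0,T)$, and let
\[
\max\{\gamma s_*,\ s_0-1/(d+2)\}<s<s_0 .
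\]
We prove that $U\in G^s$ on $(0,T)$. Finitely many repetitions then complete the proof.

Let $J=[t_1,t_2]\subset(t_0,t_0')$ have length at most $1$, and put $\varpi(t)=(t-t_1)(t_2-t)$ and $K_1=1+\max_J|U''|$. For a large integer $j_0$, put $A=j_0^{s_0}$ and $M_i=A^ii!^s$. Note that $\binom ilM_lM_{i-l}\le M_i$. It suffices to prove, for all $i\ge0$,
\begin{equation}\label{ind}
\varpi^i|U^{(i+2)}|\le K_1M_i/(i+1)^2\qquad\text{on }J .
\end{equation}
For $i\le j_0$ this follows from $U\in G^{s_0}$. Let $j>j_0$, and assume \eqref{ind} for $i<j$. From now on $\xi\ge j^s$, and constants do not depend on $j_0,j,\xi,a$.

Put $h=U''/U'$. Then
\[
U'h^{(i)}=U^{(i+2)}-\sum_{l=1}^i\binom ilU^{(l+1)}h^{(i-l)},\qquad\varpi^l|U^{(l+1)}|\le\frac{K_1M_l}{Al^2}\quad(1\le l\le j).
\]
For large $A$, induction gives $\varpi^i|h^{(i)}|\le CM_i$ for $i<j$.

Let $\eta=\xi^{-3s_0-20}$. For $t\in J$ and $|t'-t|\le\eta$, we claim that
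\begin{equation}\label{weights}
\varpi(t)^k|g^{(k+l)}(t')|\le C\xi^{(3s_0+1)l}M_k
\end{equation}
if $g=h$ and $k+l<j$, or if $g=U$ and $k+l\le j$. Suppose first that $\varpi(t)\ge\xi^{-s_0-1}$. Then $t'\in J$ and $\varpi(t)^{k+l}\le C\varpi(t')^{k+l}$, and we use the bounds above with $M_{k+l}\le\xi^{2s_0l}M_k$. Otherwise we use the $G^{s_0}$ bound $|g^{(k+l)}|\le C\xi^{(s_0+1)(k+l)}$.

\step{Step 3} Take $m=\lceil C\sqrt{\log\xi}\,\rceil$. For $t$ near $J$, define $\vartheta$ by $u(t-\theta(a),x;a)=U(t+\vartheta(t,x))$. By Step 1, $F$ is smooth on the relevant range. So $\vartheta$ is smooth, and
\[
\partial_t\vartheta-\Delta\vartheta=f:=h(t+\vartheta)|\nabla\vartheta|^2 .
\]
With norms over $J\times\T^d$, put
\[
Y_i=\|\varpi^i\partial_t^i\vartheta\|_\infty+\|\varpi^i\partial_t^i\nabla\vartheta\|_\infty+\|\varpi^i\partial_t^{i+1}\vartheta\|_{L^{d+3}} .
\]
We use the standard estimate \cite{LSU}
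\[
\|Z\|_\infty+\|\nabla Z\|_\infty+\|\partial_tZ\|_{L^{d+3}}\le C\|(\partial_t-\Delta)Z\|_{L^{d+3}}
\]
for $Z$ vanishing at the initial time. With a time cutoff and \eqref{shift}, it gives $Y_0\le\eta$ if the constant in $m$ is large. With $Z=\varpi^i\partial_t^i\vartheta$, it gives
\begin{equation}\label{rec}
Y_i\le C\big(iY_{i-1}+\|\varpi^i\partial_t^if\|_\infty\big)\qquad(i\ge1).
\end{equation}

We claim that $Y_i\le\eta M_i$ for $i<j$. Assume this below some $i\ge1$. With $\Theta(\tau)=\vartheta(t+\tau,x)-\vartheta(t,x)$, Taylor's formula gives
\[
\partial_t^i[g(t+\vartheta)]=g^{(i)}(t+\vartheta)+\sum_{1\le l\le k\le i}\binom ik g^{(i-k+l)}(t+\vartheta)\frac{(\Theta^l)^{(k)}(0)}{l!}.
\]
Unless $(l,k)=(1,i)$, Leibniz' rule gives $\varpi^k|(\Theta^l)^{(k)}(0)|\le(k\eta)^lM_k$. By \eqref{weights}, for $g=h$ and $g=U$,
\begin{equation}\label{comp}
\varpi^i\big|\partial_t^i[g(t+\vartheta)]-g^{(i)}(t+\vartheta)-g'(t+\vartheta)\partial_t^i\vartheta\big|\le CjM_i\sum_{l\ge1}(j\eta\xi^{3s_0+1})^l\le\xi^{-16}M_i .
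\end{equation}
The same holds at lower orders. Hence $\|\varpi^i\partial_t^if\|_\infty\le C(\eta Y_i+j^2\eta^2M_i)$. As $iM_{i-1}\le M_i/A$, inequality \eqref{rec} proves the claim when $j_0$ is large.

Now take $g=U$ and $i=j-1$ in \eqref{comp}. Use the mean value theorem with \eqref{weights}, and average in $x$. This gives
\begin{equation}\label{rem}
\varpi^{j-1}\big|\partial_t^{j-1}[\bar u(t-\theta(a);a)-U(t)]\big|\le C\xi^{-16}M_j\qquad\text{on }J .
\end{equation}

\step{Step 4} Let $V=1_J\varpi^jU^{(j-1)}$. We prove that
\begin{equation}\label{decay}
|\hat V(\xi)|\le C\xi^{-10}M_j\qquad(\xi\ge j^s).
\end{equation}
Put $\delta=\xi^{-1/(d+2)}$, so that $|\theta|\le C\delta^2\le\delta/2$. Apply a Taylor polynomial of $U^{-1}-t_0$ at $U(t_0)$, of fixed degree, to an approximation of $\bar u(t_0)$ from \eqref{easy}. This gives a kernel $\tilde\theta$ within $\eta$ of $\theta$, of rank at most $\exp(C\log^\gamma\xi)$.

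Take a cutoff $0\le\chi\le1$ supported in $(t_1+\delta,t_2-\delta)$ and equal to $1$ on $[t_1+2\delta,t_2-2\delta]$, with $|\chi^{(l)}|\le\xi^{Cl}$ for $l\le j$. A rescaled $G^2$ cutoff has this property. Consider the kernel
\[
\Phi=\int\chi(t)\,\varpi(t+\tilde\theta)^j\,\partial_t^{j-1}\bar u(t;a)\,e^{-\ii\xi t}\,dt .
\]
On the support of $\chi$ we have $\varpi(t+\theta)\ge\delta/C$, so $\varpi(t+\tilde\theta)^j=\varpi(t+\theta)^j(1+O(\xi^2\eta))$. Where $\chi(t)\ne1$, the $G^{s_0}$ bound gives
\[
|V(t+\theta)|\le(C\delta)^jj!^{s_0}\le\xi^{-10}j^{10}C^jj!^{\,s_0-1/(d+2)}\le\xi^{-10}M_j,
\]
because $\xi\ge j>j_0$. Together with \eqref{rem}, these facts yield
\[
\Phi=\hat V(\xi)e^{\ii\xi\theta}+O(\xi^{-10}M_j).
\]

On the other hand, expanding in powers of $\tilde\theta$ and integrating by parts gives $\Phi=\sum_{l\le2j}\tilde\theta^l\int\bar u\,d\nu_l$, where each $\nu_l$ has total variation at most $\xi^{Cj}$. By \eqref{easy}, $\Phi$ is within $\xi^{-10}$ of a kernel of rank at most $\exp(C(j\log\xi)^\gamma)$. This rank is $e^{o(n)}$, since $j\le\xi^{1/s}$, $s>\gamma s_*$ and $n\asymp(\xi/\log\xi)^{1/s_*}$. Thus \eqref{hard} implies \eqref{decay}.

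\step{Final step} By \eqref{ind} with $i=j-3$, we have $|V|\le CM_{j-3}/j^2$. Split $V$ by a smooth Fourier multiplier that equals $1$ for $|\xi|\le j^s$ and vanishes for $|\xi|\ge2j^s$. Since $V$ is real, Bernstein's inequality and \eqref{decay} give
\[
|V'''|\le Cj^{3s}M_{j-3}/j^2+Cj^{-6}M_j\le C(A^{-1}+j^{-4})M_j/j^2 .
\]
By Leibniz' rule and \eqref{ind} for $i<j$,
\[
|V'''-\varpi^jU^{(j+2)}|\le C\sum_{l=1}^3j^l\varpi^{j-l}|U^{(j-l+2)}|\le CA^{-1}M_j/j^2\qquad\text{on }J.
\]
For $j_0$ large, this is \eqref{ind} for $i=j$. The proof is complete. \qed

\end{document}
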